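# A Slack-Aware Touch for Heavily Constrained SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a stochastic convex objective subject to $m$ convex Lipschitz constraints. The LightTouch algorithm of Cotter, Gupta and Pfeifer reaches accuracy $\epsilon$ with $\tilde O(\epsilon^{-2}+m\epsilon^{-3/2})$ constraint checks. Later work on minimizing a maximum of $m$ functions achieved $\tilde O(\epsilon^{-2}+m\epsilon^{-2/3})$, which is optimal in the worst case. Both bounds charge every constraint as if it were tight. With no further assumptions, we give an algorithm that needs
$$O(\epsilon^{-2})+\tilde O\Big(m+\sum_{i=1}^m(\epsilon+\Delta_i)^{-2/3}\Big)$$
checks, where $\Delta_i$ is the slack of constraint $i$ at any near-optimal point. The algorithm does not know the slacks, and draws only as many stochastic gradients, up to a constant, as projected SGD. A lower bound shows that the dependence on the whole slack profile is optimal up to logarithmic factors. When the slacks are spread out, the total cost is $\tilde O(m+\epsilon^{-2})$. We also treat strongly convex objectives.

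## 1 Introduction

Requiring a learned function to be monotone, or to behave well in each of many scenarios, leads to convex programs with a very large number $m$ of constraints. Projecting onto their intersection at every step of stochastic gradient descent (SGD) is then too slow, and even reading all of the constraints at every step may dominate the cost.

Mahdavi et al. (2012) replaced the projections by a penalty and one final projection. Cotter et al. (2016) then asked how many *constraint checks* (evaluations or differentiations of one constraint) are needed. Their main theorem shows that LightTouch, which learns a distribution over the constraints, uses $O((\ln m)/\epsilon^2)$ stochastic gradients and $\tilde O(\epsilon^{-2}+m\epsilon^{-3/2})$ checks.

The strongest later bounds concern a special case, minimizing the maximum of $m$ convex functions. Using ball-oracle acceleration, Carmon et al. (2021) obtained $\tilde O(\epsilon^{-8/3}+m\epsilon^{-2/3})$ checks, and proved a lower bound of $\Omega(\epsilon^{-2}+m\epsilon^{-2/3})$. Asi et al. (2021) matched that lower bound up to logarithmic factors. Carmon et al. (2024) obtained better rates for smooth functions, an assumption we do not make.

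The worst-case exponents are therefore settled. In the hard instances, however, all $m$ constraints are within $O(\epsilon)$ of being tight, whereas LightTouch was motivated by problems in which most are not. Existing ways of exploiting inactive constraints need more structure. The algorithm of Clarkson (1995) solves subproblems exactly and makes a number of passes that grows with the dimension. The screening procedure of Li et al. (2025) is for linear constraints and a strongly convex objective. The adaptive sampler of Müller et al. (2026) comes without a convergence analysis. Gladin et al. (2026) benefit in the opposite regime, where many components are nearly maximal at once.

We show that a constraint with slack $\Delta$ at a solution need only be charged $\tilde O(1+(\epsilon+\Delta)^{-2/3})$ checks. Our algorithm, SlackTouch, achieves this for non-smooth problems without strong convexity, although on such problems a near-optimal iterate need not be close to any solution. Its bound is never worse than that of Asi et al. on the problems they consider, and it is smaller by a factor of up to $\epsilon^{-2/3}$, ignoring logarithms. For example, with $m=\epsilon^{-2}$ evenly spread slacks, the bounds of Cotter et al., Asi et al. and this paper are $\tilde O(\epsilon^{-7/2})$, $\tilde O(\epsilon^{-8/3})$ and $\tilde O(\epsilon^{-2})$, respectively.

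Section 2 defines our measure of complexity and bounds it in two situations, including arbitrary problems with randomly perturbed thresholds. Section 3 presents the algorithm and its guarantees. Section 4 gives the lower bound and compares rates, and Section 5 discusses arithmetic cost. Proofs are in the appendices.

## 2 Heavily Constrained SGD and Slack

The problem is
$$\min_{w\in\mathcal W} f(w)\quad\text{s.t.}\quad g_i(w)\le 0,\quad i=1,\dots,m, \tag{1}$$
where $\mathcal W\subset\mathbb R^d$ is compact, convex and easy to project onto, and $f$ and the $g_i$ are convex. We can draw unbiased stochastic subgradients of $f$ of norm at most $G$. A constraint check returns $g_i(w)$, or a subgradient of $g_i$ at $w$ of norm at most $L$. An $L$-Lipschitz convex function has such a subgradient at every point. All norms are Euclidean, and $O(\cdot)$ hides only absolute constants in formal statements.

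**Table 1: Key notation.**

| Symbol | Meaning |
|---|---|
| $D$ | Bound on the diameter of $\mathcal W$ |
| $w^*$, $f^*$ | A solution of (1), and its value |
| $g$, $g^+$ | $\max_i g_i$ and $\max\{0,g\}$ |
| $h$ | Penalized objective $f+\gamma g^+$ |
| $\Pi_w$, $\Pi_g$ | Projections onto $\mathcal W$ and onto the feasible set |
| $\kappa_f$, $\kappa_g$ | $GD/\epsilon$ and $\gamma LD/\epsilon$ |
| $\Lambda$ | $\ln(8/\delta)$, for a failure probability $\delta\in(0,1)$ |

### 2.1 The Exact Penalty

Throughout, we assume that the penalty is *exact*:
$$h(w)\ge f^*\quad\text{for all }w\in\mathcal W. \tag{2}$$
This follows from the hypotheses under which LightTouch is analyzed.

**Lemma 1** (Cotter et al., 2016, Lemma 1). *Let $f$ be $L_f$-Lipschitz, and let every subgradient of $g$ at a point where $g=0$ have norm at least $\rho>0$. If $\gamma>L_f/\rho$, then for all $w\in\mathcal W$,*
$$h(w)\ge f(\Pi_g(w))+(\gamma\rho-L_f)\|w-\Pi_g(w)\|.$$

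Our goal is a point with $h(\bar w)\le f^*+\epsilon$. Under the conditions of Lemma 1, such a point also satisfies the remaining conclusions of the LightTouch theorem:
$$f(\Pi_g(\bar w))\le f^*+\epsilon,\qquad \|\bar w-\Pi_g(\bar w)\|\le\frac{\epsilon}{\gamma\rho-L_f}. \tag{3}$$

### 2.2 The Slack Complexity

Let $\mathcal U_\epsilon=\{u\in\mathcal W: f(u)\le f^*+\epsilon,\ \gamma g(u)\le\epsilon\}$ be the set of approximate solutions, and define
$$\mathcal S_\epsilon=\min_{u\in\mathcal U_\epsilon}\ \sum_{i=1}^m\left(1+\frac{LD}{\epsilon/\gamma+|g_i(u)|}\right)^{2/3}.$$
We always have $m\le\mathcal S_\epsilon\le m(1+\kappa_g)^{2/3}$. Because this is a minimum, a single approximate solution with large slacks makes it small.

**Spread Slacks.** Suppose that, for every $\Delta\ge0$, at most $s+m\Delta/\sigma$ constraints have slack at most $\Delta$ at $w^*$. Then the $(s+j)$th smallest slack is at least $j\sigma/m$, so
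$$\mathcal S_\epsilon\le s(1+\kappa_g)^{2/3}+m+3m(LD/\sigma)^{2/3}.$$
If $s\le\kappa_g^{4/3}$ and $\sigma=\Omega(LD)$, this is $O(m+\kappa_g^2)$.

**Perturbed Thresholds.** A similar bound holds for any problem after a random perturbation of its thresholds, in the spirit of smoothed analysis (Spielman and Teng, 2004).

**Lemma 2.** *Fix $f$ and $\tilde g_1,\dots,\tilde g_m$, and let $g_i=\tilde g_i-b_i$, where the $b_i$ are independent with densities at most $1/\sigma$. Suppose that (1) is feasible and (2) holds almost surely. With $\kappa=\kappa_f+2\kappa_g$,*
$$\mathbb E\,\mathcal S_\epsilon\le m+9m(LD/\sigma)^{2/3}+\kappa_g^{2/3}\min\big\{d\ln(1+2\kappa),\ \lceil\kappa^2\rceil\ln(m+1)\big\}.$$

*Proof.* In Appendix D. ∎

In both examples, the term linear in $m$ does not depend on $\epsilon$.

## 3 A Slack-Aware Touch

We first describe the two properties we need from the iterates, then state the algorithm and its guarantees for convex (Section 3.2) and strongly convex (Section 3.3) objectives.

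### 3.1 Wanted: A Path That Is Slack and Predictable

**Slack.** A constraint that is slack at a solution may still be nearly tight along the path of an algorithm. We prevent this from happening too often by putting the cost of checking into the objective.

For an accuracy scale $\tau>0$, let $z_i(w)=\gamma g_i(w)/\tau$. Let $\psi(s)=s$ for $s\ge0$ and $\psi(s)=-\ln(1-s)$ for $s\le0$. This function is convex and differentiable, with $0<\psi'\le1$. Define
$$P(z)=\log_{m+1}\Big(1+\sum_{i=1}^m(m+1)^{2z_i}\Big),\qquad \Phi(z)=\sum_{i=1}^m e^{\frac23\psi(z_i)},$$
$$F_\tau(w)=f(w)/\tau+P(z(w))+\ln\Phi(z(w)).$$
Here $P$ is the usual softmax penalty. At a feasible point, $\Phi=\sum_i(1+|z_i|)^{-2/3}$ is proportional to the checking cost we are aiming for. Both $P$ and $\ln\Phi$ are convex and coordinatewise increasing, so $F_\tau$ is convex.

Call $w$ *$a$-optimal* for $F_\tau$ if $F_\tau(w)\le\min_{\mathcal W}F_\tau+a$. Such points are accurate, and their checking cost is comparable to that of every other accurate point.

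**Lemma 3.** *Let $E_\tau(w)=(f(w)-f^*+2\gamma g^+(w))/\tau$. If $w$ is $a$-optimal for $F_\tau$, then:*

*(a) $\max\{h(w)-f^*,\ \gamma g(w)\}\le(2a+3)\tau$;*

*(b) $\Phi(z(w))\le e^{a+1+E_\tau(u)}\,\Phi(z(u))$ for every $u\in\mathcal W$;*

*(c) if $a=1$, then $w$ is $12$-optimal for $F_{\tau/2}$.*

*Proof.* In Appendix B.1. ∎

**Predictability.** To apply Lemma 3 along the whole path, we take gradients at the running average $x_t$ of the SGD iterates $v_t$. This idea is due to Nesterov and Shikhman (2015) and Cutkosky (2019), and Carmon et al. (2024) use it to limit movement.

We also couple $v_t$ to moving averages of itself at all dyadic time scales. The coupling resembles elastic averaging (Zhang et al., 2015). The use of several anchors to control movement over several time scales is taken from the prox multi-point method of Karmarkar et al. (2026).

The effect here is that, for every $\Delta$ simultaneously, the path of $x_t$ stays within distance $\Delta$ of $\tilde O(1+(D/\Delta)^{2/3})$ line segments, each known before it is traversed. On a known segment, a convex constraint can be inspected ahead of time by bisection. Each remembered constraint value therefore comes with an expiry time, as in kinetic data structures (Basch et al., 1999). From the remembered values we draw exact samples by rejection, following Asi et al. (2021).

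### 3.2 SlackTouch: Lazy Constraint Handling

The algorithm runs in stages of halving scale, as in Hazan and Kale (2014). Let $\tau_k=2^k\epsilon/5$, and let $K\ge0$ be the least integer with $\tau_K\ge(G+3\gamma L)D$. Stage $k$ has scale $\tau=\tau_k$ and a radius $R=R_k$, and uses the parameters
$$\Gamma=\gamma L/\tau,\qquad a_f=GR/\tau,\qquad a_g=3\Gamma R,\qquad M=2^{18}(\Lambda+k),$$
$$N_f=Ma_f(1+a_f),\quad N_g=Ma_g(1+a_g),\quad A=\lceil N_f+N_g\rceil,\quad T=12A,\quad \eta=2R^2/A.$$
Each $z_i$ has subgradients of norm at most $\Gamma$. Let $J$ be the least integer such that $2^J\ge T$ in every stage.

**Levels.** The *levels* are the tolerances $r\in\{r_0,1,2,4,\dots,2^J\}$, where $r_0=1/(8J)$. For each level put $\nu_r=(\Gamma R\sqrt J/r)^{2/3}$, and let $j(r)$ be the least $j\ge1$ with $T2^{-j}\le\max\{1,\nu_r\}$. Note that $j(r)\le J$.

**Legs.** Each level partitions the iterations of a stage into intervals, called *legs*, the first of which starts at time $1$. A level-$r$ leg starting at $t_0$ has the *forecast*
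$$\hat x_t=\frac{(A+t_0)x_{t_0}+(t-t_0)\,c^{j(r)}_{t_0+1}}{A+t},\qquad t_0\le t\le T,$$
where the $c^j$ are the moving averages in Algorithm 1. The forecast moves monotonically along a segment in $\mathcal W$. With $\zeta_t=x_t-\hat x_t$, the next leg starts at the first $t>t_0$ for which
$$t-t_0=2^{j(r)}\qquad\text{or}\qquad \Gamma\sum_{s=t_0+1}^t\|\zeta_s-\zeta_{s-1}\|>r/4. \tag{4}$$

**Refreshes.** To *refresh* constraint $i$ at time $t$:

1. Remember the value $\mu_i=z_i(x_t)$.
2. Set its level $r_i$ to the largest $r\in\{1,2,4,\dots,2^J\}$ with $\mu_i\le-2r$, or to $r_0$ if there is none.
3. Using the forecast of the current level-$r_i$ leg, set its *expiry* to the first $t'\in(t,T]$ with $|z_i(\hat x_{t'})-\mu_i|>3r_i/4$, or to $\infty$ if there is none.

**Stochastic subgradients.** Put $z_0\equiv0$. Consider the distributions $p_i\propto(m+1)^{2z_i(x_t)}$ on $\{0,\dots,m\}$ and $q_i\propto e^{\frac23\psi(z_i(x_t))}$ on $\{1,\dots,m\}$. We sample them by rejection. The proposal weights replace $z_i(x_t)$ by $\mu_i+r_i$ for $i\ge1$. A proposed index is checked, and is accepted with probability equal to its true weight divided by its proposal weight.

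With fresh independent Bernoulli variables $\chi_f,\chi_g$ of means $N_f/A$ and $N_g/A$, let
$$\xi_t=\chi_f\frac{A}{N_f}\frac{\hat\nabla f(x_t)}{\tau}+\chi_g\frac{A}{N_g}\Big(2\nabla z_i(x_t)+\tfrac23\psi'(z_{i'}(x_t))\nabla z_{i'}(x_t)\Big), \tag{5}$$
where $\hat\nabla f$ is a stochastic subgradient, $i\sim p$ and $i'\sim q$. A term is computed only when its Bernoulli variable equals $1$.

> **Algorithm 1 (SlackTouch).**
>
> 1. Choose $\bar w\in\mathcal W$ arbitrarily.
> 2. For $k=K,K-1,\dots,0$:
>    - Set $x_0=v_1=c_1^1=\dots=c_1^J=\bar w$.
>    - For $t=1,\dots,T$:
>      - (a) Let $x_t=\big((A+t-1)x_{t-1}+v_t\big)/(A+t)$.
>      - (b) Let $c^j_{t+1}=(1-2^{-j})c^j_t+2^{-j}v_t$ for $j=1,\dots,J$.
>      - (c) Start new legs according to (4).
>      - (d) Refresh every constraint whose expiry is $t$ or whose level has just started a new leg. At $t=1$, refresh all constraints.
>      - (e) Draw $\xi_t$ from (5).
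>      - (f) Let $v_{t+1}=\frac12\Pi_w(v_t-\eta\xi_t)+\frac1{2J}\sum_{j=1}^J\big((1-2^{-j})v_t+2^{-j}c^j_t\big)$.
>    - Set $\bar w=x_T$.
> 3. Return $\bar w$, or $\Pi_g(\bar w)$ if exact feasibility is required.

**Theorem 1.** *Assume (2), and let $\kappa_f,\kappa_g\ge1$. Run Algorithm 1 with $R_k=D$. It performs $O((\kappa_f+\kappa_g)^2\Lambda)$ iterations, and $J=O(\ln((\kappa_f+\kappa_g)\Lambda))$. With probability at least $1-\delta$, all of the following hold:*

1. *$h(\bar w)\le f^*+\epsilon$, and hence (3) holds under the conditions of Lemma 1.*
2. *The number of stochastic subgradients of $f$ drawn is $O(\kappa_f^2\Lambda)$.*
3. *The number of constraint checks used to compute $\bar w$ is*
$$C_\epsilon=O\Big(\kappa_g^2\Lambda+J^{7/3}\min\big\{J\,\mathcal S_\epsilon,\ m(J+\kappa_g^{2/3})\big\}\Big).$$

*Proof.* In Appendix B.3. ∎

In short, $C_\epsilon=O(\kappa_g^2\Lambda)+\tilde O(\mathcal S_\epsilon)$, and the hidden logarithms do not involve $m$. The number of stochastic subgradients depends on neither $m$ nor $\gamma$, whereas the LightTouch bound carries a factor of $\gamma^2\ln m$.

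### 3.3 Strong Convexity

For a strongly convex objective, only the radii change. If $f$ is $\lambda$-strongly convex, strong monotonicity of its subgradients shows that $D=2G/\lambda$ bounds the diameter of $\mathcal W$.

**Theorem 2.** *Assume (2), let $f$ be $\lambda$-strongly convex, and let $\epsilon\le\min\{G,\gamma L\}^2/\lambda$. Run Algorithm 1 with $D=2G/\lambda$ and $R_k=\sqrt{24\tau_k/\lambda}$, so that $J=O(\ln((G+\gamma L)^2\Lambda/(\lambda\epsilon)))$. With probability at least $1-\delta$,*
$$h(\bar w)\le f^*+\epsilon,\qquad \|\Pi_g(\bar w)-w^*\|^2\le\|\bar w-w^*\|^2\le2\epsilon/\lambda,$$
*the algorithm draws $O(G^2\Lambda/(\lambda\epsilon))$ stochastic subgradients of $f$, and*
$$C_\epsilon=O\left(\frac{\gamma^2L^2\Lambda}{\lambda\epsilon}+J^{10/3}\sum_{i=1}^m\Big(1+\frac{\gamma^2L^2}{\lambda(\epsilon+\gamma|g_i(w^*)|)}\Big)^{1/3}\right).$$

*Proof.* In Appendix B.3. ∎

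## 4 Theoretical Comparison

The dependence on the slacks in Theorem 1 cannot be improved by more than logarithmic factors, even by an algorithm that is told the slack profile.

**Theorem 3.** *Let $0\le\Delta_1\le\dots\le\Delta_m\le LD/16$ and $\Delta_1\le\epsilon/\gamma\le LD/16$. Consider the problems, in all dimensions, that satisfy the conditions of Lemma 1 and have a solution with $g_i(w^*)\le-\Delta_i$ for all $i$. Suppose a randomized algorithm accesses the constraints through at most $Q$ checks and, on each such problem, returns $\bar w\in\mathcal W$ with $h(\bar w)\le f^*+\epsilon$ with probability at least $1/2$. Then*
$$Q=\Omega\left(\kappa_g^2+\frac1{\ln\kappa_g}\sum_{i=1}^m\Big(1+\frac{LD}{\epsilon/\gamma+\Delta_i}\Big)^{2/3}\right).$$

*Proof.* In Appendix C. ∎

This is optimality over each class of problems with a given slack profile, not on each individual problem. It concerns the guarantee before the final projection, whose cost is excluded from all of the bounds below.

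**Table 2: Constraint checks for $\epsilon$-suboptimality.** Logarithmic factors and the dependence on $G,\gamma,L,D$ are dropped. Starred results are stated for minimizing a maximum.

| Method | Constraint checks | With spread slacks (Section 2.2) |
|---|---|---|
| LightTouch | $\epsilon^{-2}+m\epsilon^{-3/2}$ | same |
| Carmon et al. (2021)\* | $\epsilon^{-8/3}+m\epsilon^{-2/3}$ | same |
| Asi et al. (2021)\* | $\epsilon^{-2}+m\epsilon^{-2/3}$ | same |
| SlackTouch | $\epsilon^{-2}+m+\sum_i(\epsilon+\Delta_i)^{-2/3}$ | $\epsilon^{-2}+m$ |

Theorem 1 covers the starred problem. To minimize $\phi=\max_i\phi_i$ for $L$-Lipschitz $\phi_i$ on a domain of diameter $D$, take $w=(x,s)$, $f=Ls$, $g_i=\phi_i(x)-Ls$ and $\gamma=1$. Restrict $Ls$ to $[\phi(x_0)-LD,\phi(x_0)]$ for any initial point $x_0$. Then $h=\max\{Ls,\phi(x)\}$, so (2) holds, and the slacks are the gaps $\phi(x^*)-\phi_i(x^*)$.

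With $\kappa=LD/\epsilon\ge2$ and constant failure probability, Theorem 4 of Asi et al. gives
$$O\big((m(\kappa\ln m)^{2/3}+\kappa^2)\ln^2\kappa\big)$$
evaluations. Even when every slack is zero, Theorem 1 gives $O(m\kappa^{2/3}\ln^{7/3}\kappa+\kappa^2)$. This is no larger: it is $O(\kappa^2)$ if $m\le\kappa$, and otherwise $\ln m\ge\ln\kappa$.

For strongly convex objectives, the MidTouch algorithm of Cotter et al. reaches expected squared distance $\epsilon$ with $\tilde O(\epsilon^{-1}+m^{3/2}\epsilon^{-3/4}+m^2\epsilon^{-2/3}+m^3\epsilon^{-1/2})$ checks. Theorem 2 reaches the same distance with high probability, using $\tilde O(\epsilon^{-1}+m+\sum_i(\epsilon+\Delta_i)^{-1/3})$ checks.

## 5 Practical Considerations

LightTouch spends $O(m)$ arithmetic operations per iteration on its distribution. SlackTouch avoids this, because a proposal weight changes only when its constraint is refreshed. Keep the weights in binary sum trees, the expiries in a heap, and the constraints of each level in a linked list. Then each iteration costs $O(dJ)$ real operations and one projection onto $\mathcal W$, and each check carries an overhead of $O(d+\ln m)$. The memory needed is $O(m+dJ)$.

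Our absolute constants are very large, particularly the one arising from Lemma 3(b). They were chosen to keep the proofs short. We have run no experiments, and make no claim about the empirical performance of the stated parameters.

## 6 Conclusions

The worst-case cost of $m\epsilon^{-2/3}$ checks is needed only when a large fraction of the constraints are nearly tight at every good solution. In general, a constraint with slack $\Delta$ costs about $1+(\epsilon+\Delta)^{-2/3}$ checks on an amortized basis. One algorithm attains this for all slack profiles, and the rate is optimal up to logarithmic factors. Closing the logarithmic gap between Theorems 1 and 3 remains open.

## Appendix A: SGD with Damping at Every Time Scale

We first analyze steps (a), (b) and (f) of Algorithm 1 for a general convex function. The noise is handled by a standard localization argument (see, e.g., Carmon and Hinder, 2022). We write $\mathbb E_t$ for expectation given everything before $\xi_t$ is drawn.

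**Lemma 4.** *Let $F$ be convex on $\mathcal W$ with minimizer $y$, and suppose $\|x_0-y\|\le R$ and $F(x_0)-F(y)\le12$. Let $T=12A$, $\eta=2R^2/A$ and $M=2^{18}\Lambda'$ with $\Lambda'\ge1$. Suppose that $\bar\xi_t=\mathbb E_t\xi_t\in\partial F(x_t)$ and*
$$\|\eta\xi_t\|\le 4R/M,\qquad \mathbb E_t\|\eta\xi_t\|^2\le16R^2/(AM). \tag{6}$$
*Then with probability at least $1-e^{-\Lambda'}$, for all $t\le T$ and $j\le J$,*
$$F(x_t)-F(y)\le\frac{13A}{A+t},\qquad \|x_t-y\|\le6R,\qquad \sum_{s=1}^T\|v_s-c_s^j\|^2\le52R^2J2^j. \tag{7}$$

*Proof.* Define
$$V_t=2\|v_t-y\|^2+\frac1J\sum_j\|c^j_t-y\|^2,\qquad W_t=\frac1J\sum_j2^{-j}\|v_t-c^j_t\|^2.$$
For vectors $a,b$ and $0\le\beta\le1/2$,
$$\|(1-\beta)a+\beta b\|^2+\|\beta a+(1-\beta)b\|^2=\|a\|^2+\|b\|^2-2\beta(1-\beta)\|a-b\|^2,$$
and $2\beta(1-\beta)\ge\beta$. Apply convexity of the squared norm and nonexpansiveness of $\Pi_w$ to step (f), then use this identity with $a=v_t-y$, $b=c_t^j-y$ and $\beta=2^{-j}$. This gives
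$$V_{t+1}+W_t\le V_t-2\eta\langle\xi_t,v_t-y\rangle+\|\eta\xi_t\|^2.$$

Step (a) says that $v_t-y=(x_t-y)+(A+t-1)(x_t-x_{t-1})$. The subgradient inequality at $x_t$, used twice, yields
$$\langle\bar\xi_t,v_t-y\rangle\ge(A+t)(F(x_t)-F(y))-(A+t-1)(F(x_{t-1})-F(y)).$$
Let $Y_t=2\eta\langle\bar\xi_t-\xi_t,v_t-y\rangle+\|\eta\xi_t\|^2$. Summing, and using $V_1\le3R^2$ and $2\eta A=4R^2$,
$$V_{t+1}+\sum_{s\le t}W_s+4R^2\,\frac{A+t}{A}\,(F(x_t)-F(y))\le51R^2+\sum_{s\le t}Y_s. \tag{8}$$
All three terms on the left are nonnegative.

Let $Z_t=R^{-2}Y_t\,\mathbf 1\{\|v_t-y\|\le6R\}$. From (6) and $\|\eta\xi_t\|\le R$,
$$|Z_t|\le\frac{97}M,\qquad \mathbb E_tZ_t\le\frac{16}{AM},\qquad \mathbb E_tZ_t^2\le13^2\cdot\frac{16}{AM},$$
where the last bound uses the triangle inequality in $L^2$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb E_t\,e^{2\Lambda'Z_t}\le\exp\Big(\frac{16(2\Lambda'+676\Lambda'^2)}{AM}\Big)\le e^{\Lambda'/T}.$$
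Thus $\exp(2\Lambda'\sum_{s\le t}Z_s-\Lambda't/T)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-\Lambda'}$ we have $\sum_{s\le t}Z_s\le1$ for all $t\le T$.

On this event we argue by induction, starting from $\|v_1-y\|\le R$. If $\|v_s-y\|\le6R$ for all $s\le t$, then the right side of (8) is at most $52R^2$, so $\|v_{t+1}-y\|^2\le26R^2$. Hence the right side of (8) is at most $52R^2$ for every $t$. This gives the first and third claims. The second holds because $x_t$ is a convex combination of $x_0,v_1,\dots,v_t$. ∎

The last bound in (7) is what makes the path predictable.

**Lemma 5.** *If (7) holds, then the number $n_r$ of level-$r$ legs is $O(1+\nu_r)$ for every level $r$.*

*Proof.* Let $j=j(r)$. If $j=1$, then $n_r\le T\le2\max\{1,\nu_r\}$. Otherwise, minimality of $j$ gives $\nu_r/2<T2^{-j}\le\max\{1,\nu_r\}$.

Put $d_s=\|v_s-c^j_s\|$. Consider consecutive leg starts $t_0<t$, and let $c=c^j_{t_0+1}$. By step (b),
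$$\|v_s-c\|\le d_s+2^{-j}\sum_{t_0<s'<s}d_{s'}.$$
Since $t-t_0\le2^j$, we get $\sum_{s=t_0+1}^t\|v_s-c\|\le2\sum_{s=t_0+1}^td_s$.

Next, $\zeta_s=\Sigma_s/(A+s)$ with $\Sigma_s=\sum_{s'=t_0+1}^s(v_{s'}-c)$, so
$$\zeta_s-\zeta_{s-1}=\frac{v_s-c}{A+s}-\Big(\frac1{A+s-1}-\frac1{A+s}\Big)\Sigma_{s-1}.$$
The coefficients in parentheses sum to at most $1/A$. Therefore
$$\sum_{s=t_0+1}^t\|\zeta_s-\zeta_{s-1}\|\le\frac2A\sum_{s=t_0+1}^t\|v_s-c\|\le\frac4A\sum_{s=t_0+1}^td_s.$$

The ranges $(t_0,t]$ of different legs are disjoint. By Cauchy–Schwarz and (7), the number of legs ended by the second condition in (4) is at most
$$\frac{16\Gamma}{rA}\sum_{s=1}^Td_s\le\frac{192\,\Gamma}{rT}\sqrt{52R^2J2^jT}=O\big(\nu_r^{3/2}(T2^{-j})^{-1/2}\big)=O(\nu_r).$$
At most $T2^{-j}$ legs are ended by the first condition, and there is one final leg. ∎

## Appendix B: Analysis of SlackTouch

### B.1 The Surrogate Objective

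*Proof of Lemma 3.* Write $E=E_\tau$ and $B=\ln\Phi$, and let $z^+=\max\{0,z_1,\dots,z_m\}$. By (2),
$$E(w)\ge z^+(w)\ge0,\qquad E(w)\ge(h(w)-f^*)/\tau. \tag{9}$$
Since $2z^+\le P(z)\le2z^++1$, the function $F_\tau-f^*/\tau$ lies between $E+B\circ z$ and $E+B\circ z+1$. So for every $u\in\mathcal W$,
$$E(w)+B(z(w))\le E(u)+B(z(u))+a+1. \tag{10}$$
Together with $E(w)\ge0$, this proves (b).

For real $s$ we have $\psi(s)-\ln2\le\psi(2s)\le\psi(s)+\max\{0,s\}$. As $\frac23\ln2<\frac12$, it follows that
$$B(z)-\tfrac12\le B(2z)\le B(z)+\tfrac23z^+. \tag{11}$$
Take $u=(w+w^*)/2$. Convexity gives $E(u)\le E(w)/2$ and $z(u)\le z(w)/2$ coordinatewise. By monotonicity of $B$ and (11), $B(z(u))\le B(z(w))+\frac12$. Substituting into (10) gives $E(w)\le2a+3$, and (a) follows from (9).

Halving $\tau$ doubles both $E$ and $z$. For $a=1$ and any $u\in\mathcal W$, (9), (10) and (11) give
$$\begin{aligned}F_{\tau/2}(w)-F_{\tau/2}(u)&\le2E(w)+B(2z(w))+1-2E(u)-B(2z(u))\\&\le\big[E(w)+B(z(w))-E(u)-B(z(u))\big]+\tfrac53E(w)+\tfrac32\\&\le2+\tfrac{25}3+\tfrac32<12.\end{aligned}$$
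This proves (c). ∎

### B.2 Refreshing and Sampling

The first two lemmas of this section hold on every run, whether or not (7) does.

**Lemma 6.** *A refresh takes $O(J)$ checks. After step (d), $|z_i(x_t)-\mu_i|\le r_i$ for every $i$. Both rejection samplers are exact, and each trial is accepted with conditional probability at least $\pi=\frac13(m+1)^{-1/(2J)}$.*

*Proof.* At any time $t$ in a level-$r$ leg, (4) gives
$$|z_i(x_t)-z_i(\hat x_t)|\le\Gamma\|\zeta_t\|\le r/4. \tag{12}$$

Consider a refresh at time $t$. The sequence $(z_i(\hat x_s))_{s\ge t}$ samples a convex function monotonically along a segment, so it strictly decreases up to some index and is nondecreasing afterwards. Bisection on the sign of consecutive differences finds this index. By (12), the sequence starts inside the band $\mu_i\pm3r_i/4$. One further bisection on each monotone piece finds its first exit. This takes $O(\log T)=O(J)$ checks.

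Until the next refresh of $i$, the leg is unchanged and the expiry has not been reached. By (12), $|z_i(x_t)-\mu_i|\le r_i/4+3r_i/4$. In particular, the proposal weights dominate the true weights. So the samplers are exact, and the acceptance probability is the ratio of the total weights.

For $p$, a constraint with $r_i\ge1$ has $\mu_i+r_i\le-1$, so all such constraints together have proposal weight at most $m/(m+1)^2\le1$. A constraint of level $r_0$ is overweighted by a factor of at most $(m+1)^{4r_0}=(m+1)^{1/(2J)}$. Index $0$ has weight $1$, so the acceptance probability is at least $\frac12(m+1)^{-1/(2J)}$.

For $q$, if $r_i\ge1$ then $3\mu_i/2\le z_i(x_t)\le\mu_i+r_i\le\mu_i/2<0$, so $\psi(\mu_i+r_i)-\psi(z_i(x_t))\le\ln3$. At level $r_0$ this difference is at most $2r_0\le\ln3$. The acceptance probability is therefore at least $3^{-2/3}$. ∎

Along a leg, a constraint behaves almost like a convex function of one variable. For a compact interval $Q$, let $\mathrm{clip}_Q$ denote projection onto $Q$. The *variation* of a sequence is the sum of its absolute increments.

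**Lemma 7.** *Let $I=\{t_0,\dots,t_1\}$ be a level-$r$ leg. For every $i$:*

*(a) $\max_{t\in I}z_i(x_t)\le\max\{z_i(x_{t_0}),z_i(x_{t_1})\}+r/4$;*

*(b) the variation of $(\mathrm{clip}_Q\,z_i(x_t))_{t\in I}$ is at most $2|Q|+r$.*

*Proof.* For $s\in I$, let $\ell_s$ be an affine minorant of $z_i$, tight at $x_s$, with slope of norm at most $\Gamma$. Then $z_i(x_t)=\max_{s\in I}\ell_s(x_t)$ for $t\in I$.

Each sequence $t\mapsto\ell_s(\hat x_t)$ is monotone. Let $y^\uparrow_t$ be the maximum of $\ell_s(x_t)$ over those $s$ for which it is nondecreasing, and let $y_t^\downarrow$ be the maximum over the others. An empty family is omitted. Then $z_i(x_t)=\max\{y_t^\uparrow,y_t^\downarrow\}$, and
$$y^\uparrow_t\ge y^\uparrow_{t-1}-\Gamma\|\zeta_t-\zeta_{t-1}\|,\qquad y^\downarrow_t\le y^\downarrow_{t-1}+\Gamma\|\zeta_t-\zeta_{t-1}\|.$$
By (4), the total decrease of $y^\uparrow$ on $I$ and the total increase of $y^\downarrow$ are each at most $r/4$. Thus $y^\uparrow_t\le y^\uparrow_{t_1}+r/4$ and $y^\downarrow_t\le y^\downarrow_{t_0}+r/4$, which proves (a).

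Clipping does not enlarge total increase or total decrease, so each clipped sequence has variation at most $|Q|+r/2$. Clipping commutes with maxima, and the variation of a maximum is at most the sum of the variations. This proves (b). ∎

We can now count the refreshes.

**Lemma 8.** *Suppose (7) holds in a stage, with $F=F_\tau$. Then for every $u\in\mathcal U_\epsilon$, the number of refreshes in that stage is*
$$O\left(J^{4/3}\sum_{i=1}^m\Big(1+\frac{\gamma LR}{\tau+\gamma|g_i(u)|}\Big)^{2/3}\right).$$

*Proof.* Let $\Phi_{\max}=\max_t\Phi(z(x_t))$ and $X=m+(\Gamma R)^{2/3}\Phi_{\max}$. Every $x_t$ is $13$-optimal. Since $\tau\ge\epsilon/5$, we have $E_\tau(u)\le15$ and $z_i(u)\le5$. By Lemma 3(b),
$$\Phi_{\max}=O\Big(\sum_i(1+|z_i(u)|)^{-2/3}\Big).$$
So $X$ is at most a constant times the sum in the statement, and it suffices to show that there are $O(J^{4/3}X)$ refreshes.

*Two facts about levels.* Put $\bar r=\max\{r,1\}$. First, for each $i$, all values $\mu_i$ that are assigned level $r$ lie in an interval of length at most $31\bar r$:

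- For $r=r_0$, they lie in $(-2,29]$, by Lemma 3(a).
- For $1\le r<2^J$, they lie in $(-4r,-2r]$.
- For $r=2^J$, they lie within $6\Gamma R\le6r$ of $z_i(y)$, by (7) and $\Gamma R\le T\le 2^J$.

Second, call $i$ *$r$-close* at time $t$ if $z_i(x_t)\ge-5\bar r$ or $r=2^J$. Let $m_r$ be the largest number of constraints that are $r$-close at one time. For $r<2^J$, each of them contributes at least $(6\bar r)^{-2/3}$ to $\Phi$. Hence
$$m_r\le m\ \text{ for all }r,\qquad m_r\le(6\bar r)^{2/3}\Phi_{\max}\ \text{ for }r<2^J. \tag{13}$$

A *spell* of $i$ is a pair $s<s'$ of consecutive times at which $i$ is refreshed. Its level is the one assigned at $s$. The number of refreshes is $m$ plus the number of spells. Call a level-$r$ spell *broken* if a leg of level $r$ or $\bar r$ starts in $(s,s']$.

*Broken spells.* Suppose such a leg starts at $t\in(s,s']$. By Lemma 6, $z_i(x_{t-1})\ge z_i(x_s)-r$, so $i$ is $r$-close at time $t-1$. A pair $(i,t)$ determines at most one spell. There are therefore at most $(n_r+n_{\bar r})m_r$ broken spells of level $r$.

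*Unbroken spells.* An unbroken spell lies within one level-$r$ leg, so it ends by expiry. By (12),
$$|z_i(x_{s'})-z_i(x_s)|>r/2.$$
It also lies within one level-$\bar r$ leg $I$. If $r<2^J$, then $z_i(x_s)>-4\bar r$, and Lemma 7(a) shows that $i$ is $r$-close at an endpoint of $I$. For $r=2^J$ this holds by definition. So at most $2m_r$ constraints have an unbroken level-$r$ spell in $I$.

Fix one of them. Let $Q$ be its interval from the first fact, enlarged by $r/2$ on each side, so that $|Q|\le32\bar r$. Each of its unbroken level-$r$ spells in $I$ contributes at least $r/2$ to the variation of $\mathrm{clip}_Q\,z_i(x_t)$, and these spells do not overlap. By Lemma 7(b), this variation is at most $65\bar r$. The constraint thus has at most $130\bar r/r$ such spells in $I$, and there are at most $260\,n_{\bar r}m_r\bar r/r$ unbroken spells of level $r$ in total.

*Summing over levels.* For $1\le r<2^J$, (13) gives
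$$(1+\nu_r)m_r\le m+\nu_r(6r)^{2/3}\Phi_{\max}=O(J^{1/3}X).$$
The same final bound holds for $r=2^J$, since then $\nu_r\le J^{1/3}$. By Lemma 5, the $J+1$ levels $r\ge1$ contribute $O(J^{4/3}X)$ spells.

For $r=r_0$, we have $m_{r_0}=m_1$ and $\nu_{r_0}=(8J)^{2/3}\nu_1$. This level contributes $O(J(1+\nu_1)m_1)=O(J^{4/3}X)$ spells. ∎

### B.3 Proofs of the Main Theorems

*Proof of Theorem 1.*

*Hypotheses of Lemma 4.* We have $\partial_iP=2p_i$ and $\partial_i\ln\Phi=\frac23q_i\psi'(z_i)$, both nonnegative. By Lemma 6 and the chain rule, $\mathbb E_t\xi_t\in\partial F_\tau(x_t)$.

After multiplication by $\eta$, the first term of (5) has norm at most $2Ra_f/N_f\le2R/M$. Its second moment is at most
$$\frac{N_f}A\Big(\frac{2Ra_f}{N_f}\Big)^2\le\frac{4R^2}{AM}.$$
The parenthesized vector in the second term of (5) has norm at most $3\Gamma$, so that term obeys the same two bounds. This proves (6).

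*Accuracy.* The function $F_\tau$ is $(G+3\gamma L)/\tau$-Lipschitz, so every point is $1$-optimal for $F_{\tau_K}$. Suppose stage $k$ starts from a $12$-optimal point. That point is within $R_k=D$ of a minimizer, so Lemma 4 shows that (7) holds with conditional probability at least $1-e^{-\Lambda-k}$. The stage then ends at a $1$-optimal point, which by Lemma 3(c) is $12$-optimal for the next stage.

Hence (7) holds in all stages, except with probability at most $\sum_{k\ge0}e^{-\Lambda-k}\le\delta/4$. On this event, Lemma 3(a) gives $h(\bar w)-f^*\le5\tau_0=\epsilon$.

*Iterations and stochastic subgradients.* In stage $k$, $a_f=5\kappa_f2^{-k}$ and $a_g=15\kappa_g2^{-k}$. Summing over stages,
$$\sum_kN_f=O(\kappa_f^2\Lambda),\qquad\sum_kN_g=O(\kappa_g^2\Lambda).$$
Also $K=O(\ln(\kappa_f+\kappa_g))$. The bounds on the number of iterations and on $J$ follow, as do $K=O(J)$ and $\sum_kN_g+\Lambda=O(2^J)$.

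A sum of independent Bernoulli variables with total mean $N$ exceeds $2N+\Lambda$ with probability at most $e^{-\Lambda}$. So, except with probability $\delta/4$, the algorithm draws $O(\kappa_f^2\Lambda)$ stochastic subgradients of $f$ and requests at most
$$n=2\Big\lceil2\sum_kN_g+\Lambda\Big\rceil$$
samples from $p$ and $q$. Each sample requires at most one differentiation.

*Rejection trials.* By Lemma 6 and a Chernoff bound, $n$ samples take at most $\lceil(2n+8\Lambda)/\pi\rceil$ trials, except with probability $e^{-\Lambda}=\delta/8$. This is $O(n(m+1)^{1/(2J)})$.

If $m+1\le4^J$, this quantity is $O(n)$. Otherwise $n=O(2^J)=O(\sqrt m)$, and it is $O(m)$. In either case, sampling uses $O(\kappa_g^2\Lambda+m)$ checks.

*Refreshes.* Take $u$ attaining $\mathcal S_\epsilon$. By Lemmas 6 and 8, the refreshes use
$$O\left(J^{7/3}\sum_{k=0}^K\sum_{i=1}^m\Big(1+\frac{\gamma LR_k}{\tau_k+\gamma|g_i(u)|}\Big)^{2/3}\right) \tag{14}$$
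checks. Each inner sum is $O(\mathcal S_\epsilon)$, and is also $O(m+m(2^{-k}\kappa_g)^{2/3})$. Summing these two bounds over $k$ gives the two terms of the minimum.

The failure probabilities add up to less than $\delta$. ∎

*Proof of Theorem 2.* Now $F_\tau$ is $(\lambda/\tau)$-strongly convex, so a $12$-optimal point is within $\sqrt{24\tau/\lambda}$ of its minimizer. The accuracy argument therefore applies with the stated radii. The distance bounds follow because $h$ is $\lambda$-strongly convex with minimizer $w^*$, and $\Pi_g$ is nonexpansive.

In stage $k$,
$$a_f^2=120\cdot2^{-k}\frac{G^2}{\lambda\epsilon},\qquad a_g^2=1080\cdot2^{-k}\frac{\gamma^2L^2}{\lambda\epsilon}.$$
These are at least $1$ for $k=0$ and decay geometrically. Hence $\sum_kN_f=O(G^2\Lambda/(\lambda\epsilon))$ and $\sum_kN_g=O(\gamma^2L^2\Lambda/(\lambda\epsilon))=O(2^J)$. The stated bound on $J$ follows, and $D=2G/\lambda$ gives $K=O(J)$. Stochastic subgradients and rejection trials are counted exactly as before.

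Finally, apply (14) with $u=w^*$, and use
$$\Big(\frac{\gamma LR_k}{\tau_k+\gamma|g_i(w^*)|}\Big)^2\le\frac{24\gamma^2L^2}{\lambda(\tau_k+\gamma|g_i(w^*)|)}\le\frac{120\gamma^2L^2}{\lambda(\epsilon+\gamma|g_i(w^*)|)}.\qquad∎$$

## Appendix C: The Lower Bound

We adapt two known constructions: the chain of Carmon et al. (2021), and the function of Nemirovski and Yudin (1983). Both are randomly rotated, as in Woodworth and Srebro (2016). We give the full argument because we need to control the slacks.

*Proof of Theorem 3.* Rescale so that $L=1$ and $D=2$. Let $\mathcal W$ be the unit ball and $f\equiv0$. Put $a_i=\max\{\Delta_i,\epsilon/\gamma\}\le1/8$. A successful output must have $g(\bar w)\le\epsilon/\gamma$.

Each instance below has a point $w^*$ with $g(w^*)<0$. By the subgradient inequality, it satisfies the conditions of Lemma 1 with $L_f=0$ and $\rho=-g(w^*)/2$.

For a length $H$ to be chosen, let $\theta_1,\dots,\theta_H$ be uniformly random orthonormal vectors, and write $y_k=\langle\theta_k,w\rangle$. Every constraint will be a maximum of affine pieces. The oracle returns its value and the gradient of the first maximizing piece.

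*The slack term.* Fix $n\le m$, and let $a=a_n$, $H=\lfloor(8a)^{-2/3}\rfloor\ge1$ and $y_0=H^{-1/2}$. Draw $i_1,\dots,i_H$ independently and uniformly from $\{1,\dots,n\}$. With $\phi_k=(y_{k-1}-y_k)/2$, define
$$g_i=\max\Big\{a,\ \max_{k:\,i_k=i}\phi_k\Big\}-2a\quad(i\le n),\qquad g_i\equiv-a_i\quad(i>n).$$
The point $w^*=H^{-1/2}\sum_k\theta_k$ has $g_i(w^*)\le-\Delta_i$ for all $i$. A successful output has $\phi_k\le3a$ for all $k$, and therefore
$$y_H\ge H^{-1/2}-6Ha\ge2Ha>a.$$

Run the algorithm against a truncated oracle with a counter $k$, initially $1$. On a query to constraint $i$, it increments the counter if $k\le H$ and $i=i_k$. It then answers using only the constant piece and those $\phi_j$ with $j$ below the counter.

Let $\mathcal E$ be the event that every query point, and the output, satisfies $|y_j|<a$ for all $k\le j\le H$, where $k$ is the counter when the point is produced. On $\mathcal E$, every omitted piece of the queried constraint is strictly below $a$. So the truncated run coincides with the true run.

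A point produced while the counter is at most $j$ is determined by the algorithm's randomness, the indices $i_1,\dots,i_H$, and $\theta_1,\dots,\theta_{j-1}$. The same is true of the event that the counter is at most $j$ at that step. Given these, $\theta_j$ is a uniform unit vector in a subspace of dimension at least $d-H$. Chebyshev's inequality and a union bound give
$$\Pr(\mathcal E^c)\le\frac{(Q+1)H}{a^2(d-H)}\le\frac18$$
for large enough $d$.

When the counter reaches $k$, the index $i_k$ is still uniform, and the answers do not depend on it until it is queried. So it is found within $n/8$ further queries with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, fewer than $H/2$ of the indices are found this quickly. In that case, finding all $H$ takes more than $nH/16$ queries.

If $Q\le nH/16$, then with probability at least $5/8$ the final counter is at most $H$ and $\mathcal E$ holds. The output then has $y_H<a$, and the algorithm fails. This contradicts the assumed success probability, so $Q=\Omega(na_n^{-2/3})$ for every $n$.

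Now group the $a_i\in[\epsilon/\gamma,1/8]$ into at most $\log_2\kappa_g$ dyadic classes. A class with largest index $n$ contributes at most $n(a_n/2)^{-2/3}=O(Q)$ to $\sum_ia_i^{-2/3}$. Thus $Q=\Omega(\sum_ia_i^{-2/3}/\ln\kappa_g)$. Since $1+2/(\epsilon/\gamma+\Delta_i)\le3/a_i$, this is the second term of the theorem.

*The term $\kappa_g^2$.* Let $a=a_1=\epsilon/\gamma$ and $H=\lfloor(4a)^{-2}\rfloor$. Define
$$g_1=\max_{1\le k\le H}(y_k-ka/H)+3a,\qquad g_i\equiv-a_i\quad(i>1).$$
The point $w^*=-H^{-1/2}\sum_k\theta_k$ has $g_1(w^*)\le-a$.

Suppose $Q<H$. Answer the $t$th query using only the pieces $k\le t$, and regard the output as one further point. As above, for large $d$, with probability at least $7/8$ the $t$th point has $|y_j|<a/(2H)$ for all $j\ge t$ and all $t$. On this event piece $t$ strictly exceeds all later pieces, so the answers are the true ones. The output has $g_1>2a-a/(2H)>a$, and the algorithm fails. Hence $Q\ge H=\Omega(\kappa_g^2)$. ∎

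## Appendix D: Perturbed Thresholds

*Proof of Lemma 2.* We construct, in two ways, a finite set $\mathcal N\subset\mathcal W$ that does not depend on $b$ and almost surely meets $\mathcal U_\epsilon$.

First, take a $(D/\kappa)$-net of $\mathcal W$ of size at most $(1+2\kappa)^d$. Its point nearest to $w^*$ lies in $\mathcal U_\epsilon$.

The second construction is a compression argument (Littlestone and Warmuth, 1986). Run $N=\lceil\kappa^2\rceil$ steps of the deterministic projected subgradient method on $f+2\gamma g^+$. Use a fixed starting point, the step size $D/((G+2\gamma L)\sqrt N)$, and fixed selections of subgradients of $f$ and the $\tilde g_i$. By the standard bound, the average iterate $u$ satisfies
$$f(u)+2\gamma g^+(u)\le f^*+\frac{(G+2\gamma L)D}{\sqrt N}\le f^*+\epsilon.$$
By (2), $u\in\mathcal U_\epsilon$. The run depends on $b$ only through which constraint, if any, is differentiated at each step. So $u$ belongs to a fixed set of at most $(m+1)^N$ points.

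Let $\mathcal N$ be the smaller of the two sets, and put $c=\kappa_g^{2/3}$. For fixed $u$, the variables
$$X_i(u)=\Big(\frac{LD}{\epsilon/\gamma+|g_i(u)|}\Big)^{2/3}\in[0,c]$$
are independent. The density bound gives
$$\mathbb EX_i(u)\le\frac{(LD)^{2/3}}\sigma\int_{-\sigma/2}^{\sigma/2}|s|^{-2/3}\,ds\le5(LD/\sigma)^{2/3}.$$
Using Jensen's inequality and $e^x\le1+(e-1)x$ on $[0,1]$,
$$\mathbb E\max_{u\in\mathcal N}\sum_iX_i(u)\le c\ln\sum_{u\in\mathcal N}\mathbb E\,e^{\sum_iX_i(u)/c}\le c\ln|\mathcal N|+5(e-1)\,m(LD/\sigma)^{2/3}.$$
The claim follows because $\mathcal S_\epsilon\le m+\max_{u\in\mathcal N}\sum_iX_i(u)$. ∎
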